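# The worst-case number of clean observations deleted by greedy robust regression with a Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy method for robust linear regression repeatedly deletes the observation with the largest residual and refits. We study it for an $M\times N$ standard Gaussian matrix, when $s$ observations are corrupted by an adversary who sees the matrix and the others are exact. Provided that $s\log(\mathrm eM/s)$ is a sufficiently small fraction of $M-N$, we find the threshold at which $k$ clean observations can be deleted, for all $N<M$ and $1\le k\le s$. The upper and lower bounds have the same leading constant. In particular, if $N/M$ is bounded away from zero and $s\log(\mathrm eM/s)=o(M-N)$, the worst-case number of iterations is, with probability tending to one,
$$s+\Big\lfloor(2+o(1))\frac{Ns^2\log(\mathrm eM/s)}{M(M-N)}\Big\rfloor .$$
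This disproves the Gaussian $s$-iteration guarantee stated by Sun, Cheng and Jiang, and replaces it by a sharp one.

*Keywords:* Greedy method; robust linear regression; sparse noise; lower bound; triangular truncation

## 1. Introduction

Robust linear regression asks for a vector $x^*\in\mathbb R^N$ given the observations
$$b=Ax^*+e^*,\tag{1}$$
where $A\in\mathbb R^{M\times N}$, $N<M$, and the noise $e^*$ is $s$-sparse, meaning that it has at most $s$ nonzero entries. Sun, Cheng and Jiang [1] solve (1) by deleting the observation with the largest residual, refitting by least squares, and repeating. The same iteration was studied earlier by Papageorgiou et al. [2] under the name GARD.

Both papers give sufficient conditions for recovery in $s$ iterations. The method is a case of Orthogonal Matching Pursuit (OMP), so results based on the Restricted Isometry Property (RIP) also apply. Mo [3] found the sharp RIP condition for $s$ iterations. Zhang [4] showed that $30s$ iterations suffice under a constant RIP bound, and Wang and Shim [5] lowered this to $\lceil2.8s\rceil$. Livshitz and Temlyakov [6] obtained $\lceil(1+\epsilon)s\rceil$ for coefficients that are random or of comparable size. In the negative direction, Donoho [7] and Rauhut [8] showed that coefficients adapted to a random matrix can make OMP select a wrong index. These results do not determine how many wrong indices can be selected.

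In this paper we determine that number for Gaussian matrices and sufficiently sparse noise. Call the deletion of observation $j$ *false* if $e_j^*=0$. Let $F_s(A)$ be the largest number of false deletions over all $s$-sparse $e^*$ and all ways of breaking ties. Let $\rho_k\ge N$ solve
$$\rho_k-N-N\log(\rho_k/N)=2k\log(\mathrm eM/k),$$
and put
$$\Gamma(s,k):=\frac{2s^2\log(\mathrm eM/s)}{M(M-N)}\cdot\frac{\rho_k}{k}.\tag{2}$$
Fix $\eta\in(0,1)$, let $1\le k\le s$, and let $s\log(\mathrm eM/s)/(M-N)$ be small in terms of $\eta$. Theorem 3.8 states that, with high probability,
$$\Gamma(s,k)\le1-\eta\ \Longrightarrow\ F_s(A)<k,\qquad \Gamma(s,k)\ge1+\eta\ \Longrightarrow\ F_s(A)\ge k.$$
No assumption is made on the magnitudes of the noise, and a small constant fraction of outliers is allowed when $M-N$ is proportional to $M$.

The main difficulty is that the adversary controls the order of the deletions. We therefore need to bound a Cholesky factor for all orders at once, with the correct constant.

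Section 2 expresses the algorithm through this factor. Section 3 proves the upper bound and constructs the matching noise. Section 4 evaluates the threshold and compares it with earlier guarantees, and Section 5 lists what remains open.

### Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The rows of $A$ are $a_i^\top$, and $A_T$ consists of the rows in $T$. As in [1], $\beta_k(B)$ is the maximum of $\|By\|$ over $k$-sparse unit vectors $y$. The matrix $A$ always has rank $N$, and
$$m=M-N,\qquad p=m/M,\qquad \Lambda_k=k\log(\mathrm eM/k),$$
$$\Sigma=A^\top A,\qquad \Sigma_T=\Sigma-A_T^\top A_T,\qquad A^\dagger=\Sigma^{-1}A^\top,\qquad P=\mathrm{Id}-AA^\dagger,\qquad G=P/p.$$
The letter $C$ denotes absolute constants.

## 2. The greedy methodology

For $T\subseteq[M]$, let $r(T)$ be the residual $b-Ax-e$ of least norm subject to $\operatorname{supp}(e)\subseteq T$. It vanishes on $T$.

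**Algorithm 1.** Set $S^0=\emptyset$. For $t=0,1,2,\dots$:

1. Choose $(x^t,e^t)$ minimizing $\|b-Ax-e\|$ subject to $\operatorname{supp}(e)\subseteq S^t$, and put $r^t=r(S^t)$.
2. If $r^t=0$, stop and return $x^t$.
3. Choose $j_{t+1}\in\arg\max_i|r^t_i|$ and set $S^{t+1}=S^t\cup\{j_{t+1}\}$.

Each deletion counts as one iteration. As in [2], we start from the least squares fit, so $r^0=Pe^*$. The analysis in [1] writes $x^0=0$ but uses the normal equations at that step. With $x^0=0$, a single small outlier can already cause a false deletion.

Consider a list $\pi=(j_1,\dots,j_n)$ of distinct indices with $G_{\pi\pi}$ positive definite. Write
$$G_{\pi\pi}=U^\top U,\qquad W=U^{-1},$$
where $U$ is upper triangular with positive diagonal. Put $T_t=\{j_1,\dots,j_t\}$. When a list is given and $I\subseteq[n]$ is a set of positions, $A_I$ denotes the rows $j_t$, $t\in I$.

**Lemma 2.1.** *If $G_{TT}$ is invertible, then*
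$$r(T)=r^0-G_{\cdot T}G_{TT}^{-1}r^0_T.\tag{3}$$
*For a list as above, define $c\in\mathbb R^n$ by $r^0_\pi=U^\top c$. Then*
$$r(T_{t-1})_{j_u}=\sum_{v=t}^uU_{vu}c_v\qquad(t\le u\le n).\tag{4}$$
*If $\operatorname{supp}(e^*)\subseteq T_n$, then $Wc=p\,e^*_\pi$. Finally, if $J\subseteq[n]$ is an interval with last element $\tau$, and $I$ lies to the left of $J$, then*
$$W_{IJ}=p\,A_I\Sigma_{T_\tau}^{-1}A_J^\top U_{JJ}^\top.\tag{5}$$

*Proof.* The vector $r(T)$ is obtained from $r^0=Pb$ by projecting out the columns of $P$ indexed by $T$. This is (3). For $T=T_{t-1}$, substituting $G_{\pi\pi}=U^\top U$ shows that the subtracted term has $j_u$-th entry $\sum_{v<t}U_{vu}c_v$, which gives (4). If $\operatorname{supp}(e^*)\subseteq T_n$, then $r^0_\pi=pU^\top Ue^*_\pi$, so $Wc=pe^*_\pi$.

For $T=T_\tau$, the Woodbury identity shows that $\Sigma_T$ is invertible and
$$W_{[\tau][\tau]}W_{[\tau][\tau]}^\top=G_{TT}^{-1}=p\,(\mathrm{Id}+A_T\Sigma_T^{-1}A_T^\top).$$
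By triangularity, the $(I,J)$ block of the left side is $W_{IJ}W_{JJ}^\top$, and $W_{JJ}^{-1}=U_{JJ}$. This proves (5). ∎

## 3. Performance analysis

Two constants of the matrix govern the false deletions. We define them, estimate them for Gaussian matrices, and then prove the theorems.

**Definition 3.1.** Suppose that all principal submatrices of $G$ of order at most $n$ are positive definite. Set
$$\Delta_n(A):=\max_\pi\max\{\|U-\mathrm{Id}\|,\|W-\mathrm{Id}\|\},\qquad \theta_{k,n}(A):=\max_{\pi,K}\|W_{K,K^c}\|.$$
Here $\pi$ ranges over lists of length at most $n$, $K$ is a set of at most $k$ positions, and $K^c$ consists of the other positions.

**Remark 3.2.** The RIP bounds $G_{\pi\pi}-\mathrm{Id}$. Taking the triangular part of a matrix can multiply its norm by a factor of order $\log n$ [9]. We avoid this loss by combining the mass-halving decomposition of Christ and Kiselev [10] with a martingale that reveals the rows in reverse order of deletion.

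In Lemmas 3.3–3.6, $A$ has independent $N(0,1)$ entries, $s\le M$, and $1\le k\le n\le2s$. The parameter
$$\omega:=\Lambda_s/m$$
is sufficiently small. In this section, $o(1)$ is bounded by a deterministic function of $\omega$ alone that tends to zero with $\omega$. "With high probability" means with probability at least $1-C\exp(-\sqrt{\log M})$. We will use
$$\log M\le\Lambda_k\le\Lambda_n\le2\omega m,\qquad L:=\log(\mathrm eM/n)\ge\log(1/\omega).$$

Let $\varrho(x)\ge N$ solve $\varrho-N-N\log(\varrho/N)=2x$, so that $\rho_k=\varrho(\Lambda_k)$. As the inverse of an increasing convex function, $\varrho$ is increasing and concave. From this and $\log(1+a)\le a$ we get
$$N+2x\le\varrho(x)\le(\sqrt N+\sqrt{2x})^2,\qquad \varrho(ax)\le a\varrho(x)\quad(a\ge1).\tag{6}$$
In particular $\rho_n\le3M$. We also use the following standard facts [11, 12].

* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\mathrm e^{-t^2/2}$. The expected maximum of $q$ independent standard Gaussians is asymptotic to $\sqrt{2\log q}$.
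* We have $\mathbb P(|\chi_d^2-d|>2\sqrt{dx}+2x)\le2\mathrm e^{-x}$. The Chernoff bound gives $\mathbb P(\chi^2_N\ge\varrho(x))\le\mathrm e^{-x}$.
* All singular values of $A$ lie within $\sqrt N+t$ of $\sqrt M$ with probability at least $1-2\mathrm e^{-t^2/2}$.
* For $\epsilon<1/2$, the unit ball or sphere of a $d$-dimensional normed space has an $\epsilon$-net of size at most $(3/\epsilon)^d$. The norm of a bilinear form, or of a Euclidean quadratic form, is at most $(1-2\epsilon)^{-1}$ times its largest absolute value on such nets.

**Lemma 3.3.** *There is a deterministic $\kappa_k$ with $\kappa_k^2=(1+o(1))\rho_k/(Mm)$ such that, with high probability, for all $|T|\le n$ and all $k$-sparse $y$ supported in $T$,*
$$\|G_{TT}-\mathrm{Id}\|=o(1),\qquad p\|\Sigma_T^{-1}A^\top y\|\le\kappa_k\|y\|.\tag{7}$$

*Proof.* For a fixed unit vector $y$,
$$y^\top Py\sim\frac{\chi_m^2}{\chi^2_M},\qquad\|A^\top y\|^2\sim\chi_N^2,\qquad\|A^\dagger y\|^2\sim\frac{\chi^2_N}{\chi^2_{m+1}\chi^2_M},\tag{8}$$
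where the factors need not be independent. The first two statements follow from rotation invariance. For the third, replace $y$ by $g/\|g\|$, with $g$ an independent standard Gaussian vector. Then $w=\Sigma^{-1/2}A^\top g$ is standard Gaussian and independent of $A$, and $\|A^\dagger g\|^2=w^\top\Sigma^{-1}w$. The ratio $\|w\|^2/(w^\top\Sigma^{-1}w)$ has the law of $1/(\Sigma^{-1})_{11}$. This is the squared distance of one column of $A$ from the span of the others, so its law is $\chi^2_{m+1}$.

On each support of size $k$, take a net of the sphere with $\epsilon=1/\log(\mathrm eM/k)$. Apply the chi-square bounds to (8) with
$$x=\Lambda_k+k\log(3/\epsilon)+\sqrt{\log M}=(1+o(1))\Lambda_k=o(m).$$
Do the same with $n$ in place of $k$. A union bound gives the first part of (7) and, for $i\in\{k,n\}$,
$$\beta_i(A^\top)^2\le(1+o(1))\rho_i,\qquad\beta_i(A^\dagger)^2\le(1+o(1))\frac{\rho_i}{Mm}.$$

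If $N\le\sqrt\omega M$, then $\rho_n=o(M)$, so $\Sigma_T\succeq(1-o(1))M\,\mathrm{Id}$. The bound on $\beta_k(A^\top)$ then proves the second part of (7).

If $N>\sqrt\omega M$, then $\rho_n=(1+o(1))N\le(1+o(1))\rho_k$. Since $\Sigma_T\Sigma^{-1}A_T^\top=A_T^\top P_{TT}$, we have
$$p\Sigma_T^{-1}A_T^\top=\Sigma^{-1}A_T^\top G_{TT}^{-1}.$$
Its norm is at most $(1+o(1))\beta_n(A^\dagger)$, as required. ∎

Put
$$\vartheta_k:=\Big(\frac{2\Lambda_n\rho_k}{Mm}\Big)^{1/2}.$$
Take a list of length $n$ and disjoint nonempty intervals $J_1<\dots<J_B$ in $[n]$, with last elements $\tau_i$. Let $I_i$ be any interval to the left of $J_i$. The $I_i$ may be empty or overlap. For $y,z\in\mathbb R^n$, define
$$\Phi(y,z):=p\sum_{i=1}^By_{I_i}^\top A_{I_i}\Sigma_{T_{\tau_i}}^{-1}A_{J_i}^\top z_{J_i}.$$

**Lemma 3.4.** *With high probability, for all such lists and intervals, and all $y,z$ with disjoint supports and $y$ $k$-sparse,*
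$$|\Phi(y,z)|\le(1+o(1))\,\vartheta_k\sqrt{1+\frac{5\log B}{L}}\ \max_i\|y_{I_i}\|\ \|z\|.$$

*Proof.* First fix the list, the intervals, and a set $K$ of at most $k$ positions. Fix $y$ supported in $K$ and $z$ supported outside $K$, with $\max_i\|y_{I_i}\|\le1$ and $\|z\|\le1$.

Reveal all rows of $A$ except those at positions in $\bigcup_iJ_i\setminus K$. Then reveal the blocks $J_B\setminus K,\dots,J_1\setminus K$, in this order. The vector
$$v_i=p\Sigma_{T_{\tau_i}}^{-1}A_{I_i}^\top y_{I_i}$$
depends only on rows at positions in $K$ and rows outside $T_{\tau_i}$. Hence it is known before block $i$ is revealed. The $i$-th term of $\Phi$ is therefore conditionally a centered Gaussian of variance $\|v_i\|^2\|z_{J_i}\|^2$.

Replace that term by zero when $\|v_i\|>\kappa_k$, and call the resulting sum $\widetilde\Phi$. Successive conditioning gives $\mathbb E\,\mathrm e^{t\widetilde\Phi}\le\mathrm e^{t^2\kappa_k^2/2}$ for all real $t$. Thus
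$$\mathbb P\big(|\widetilde\Phi|>\kappa_k\sqrt{2x}\big)\le2\mathrm e^{-x}.\tag{9}$$
On the event (7), $\widetilde\Phi=\Phi$ for all choices simultaneously.

Next we count the choices. The $4B$ boundaries of the intervals cut $[n]$ into $4B+1$ possibly empty cells. The supremum of $|\Phi|$ over $y,z$ does not depend on the order of the rows within a cell. It is determined by the set of $n$ rows, the cell of each row, its membership of $K$, and the order of the boundaries. Since $B\le n$, there are at most
$$\mathrm e^{\Lambda_n}(8B+2)^n(4B)!\le\mathrm e^{\Lambda_n}(10B)^{5n}$$
choices.

For each choice, take $1/L$-nets for $y$ and $z$. For $y$ use the norm $\max_i\|y_{I_i}\|$ on the coordinates $K\cap\bigcup_iI_i$. The two dimensions sum to at most $n$, so there are at most $(3L)^n$ pairs. Apply (9) with
$$x=\Lambda_n+5n\log(10B)+n\log(3L)+\log n+\sqrt{\log M}\le(1+o(1))\Lambda_n\Big(1+\frac{5\log B}L\Big).$$
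A union bound over the pairs, the choices and $B\le n$ finishes the proof. ∎

**Lemma 3.5.** *With high probability, $\Delta_n(A)=o(1)$ and $\theta_{k,n}(A)\le(1+o(1))\vartheta_k$.*

*Proof.* Assume the conclusions of Lemmas 3.3 and 3.4, both for $k$ and with $k$ replaced by $n$. The factors of a prefix of a list are leading blocks of the factors of the list. So it suffices to treat lists of length $n$. By (7), the singular values of $U$ and $W$ are $1+o(1)$. Their diagonal entries are positive eigenvalues, so these are also $1+o(1)$.

*Decomposition.* Fix a $k$-sparse unit vector $y$, and start with the interval $[n]$ at level 0. Split each interval $Q$ of level $l$ into consecutive parts $Q^-,\{t_Q\},Q^+$ with $\|y_{Q^\pm}\|^2\le\|y_Q\|^2/2$. This is possible by taking $t_Q$ to be a weighted median. The nonempty $Q^\pm$ form level $l+1$. The process terminates, and each pair $t<u$ lies in exactly one of the rectangles
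$$Q^-\times\{t_Q\},\qquad(Q^-\cup\{t_Q\})\times Q^+.$$
Let $\Psi_l(z)$ be the sum of $y_tW_{tu}z_u$ over the rectangles of level $l$.

Fix a level and one of the two types, and write its nonempty rectangles as $I_i\times J_i$. There are at most $2^l$ of them, all their sides are disjoint, and $\|y_{I_i}\|\le2^{-l/2}$. By (5), they contribute $\Phi(y',z')$. Here $y'$ is the restriction of $y$ to $\bigcup I_i$, and $z'$ is supported on $\bigcup J_i$ with $z'_{J_i}=U_{J_iJ_i}^\top z_{J_i}$. Lemma 3.4 gives
$$|\Psi_l(z)|\le C\vartheta_k2^{-l/2}\sqrt{1+l}\,\|z\|\qquad\text{for every }z.\tag{10}$$

*The bound on $\Delta_n$.* Sum (10) over $l$ in the case $k=n$. The strictly upper triangular part of $W$ has norm at most $C\vartheta_n\le C\sqrt\omega$. Hence $\|W-\mathrm{Id}\|=o(1)$, and so $\Delta_n(A)=o(1)$.

*The sharp constant.* Let $y$ and $z$ be unit vectors supported in $K$ and $K^c$, where $|K|\le k$. The diagonal of $W$ contributes nothing to $y^\top Wz$. Put $l_0=\lfloor\sqrt L\rfloor$ and $\Psi=\sum_{l<l_0}\Psi_l$. By (10), the linear form $\Psi$ has norm at most $C\vartheta_k$, and
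$$y^\top Wz=\Psi(z)+o(\vartheta_k).$$

The intervals of level $l_0$ and the splitting points of earlier levels partition $[n]$ into intervals $J_1<\dots<J_B$, with $B\le2^{l_0+1}$. The pairs counted in $\Psi$ are exactly those lying in different $J_i$. Set $I_i=J_1\cup\dots\cup J_{i-1}$ and define $\hat z_{J_i}=W_{J_iJ_i}^\top z_{J_i}$. Then $\|\hat z-z\|\le\Delta_n(A)$, and (5) gives $\Psi(\hat z)=\Phi(y,z)$. Since $\log B=o(L)$, Lemma 3.4 yields
$$|\Psi(z)|\le|\Phi(y,z)|+C\vartheta_k\Delta_n(A)\le(1+o(1))\vartheta_k.\qquad∎$$

The next lemma supplies the clean rows that the adversary will attack. Its proof is a truncated second moment argument followed by concentration.

**Lemma 3.6.** *With high probability there is $K\subseteq[M]$ of size $k$ such that $y=\mathbf 1_K/\sqrt k$ satisfies*
$$y^\top(\mathrm{Id}-P)y\ge(1-o(1))\rho_k/M.$$

*Proof.* If $N>\sqrt\omega M$, then $\rho_k=(1+o(1))N$. A fixed $K$ works, since the left side has law $\chi_N^2/\chi_M^2$.

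Let $N\le\sqrt\omega M$, so that $\|\Sigma\|\le(1+o(1))M$ with high probability. Form $k$ disjoint groups of $q=\lfloor M/k\rfloor$ rows. A *transversal* is a set with one row from each group. Let $Y$ be the maximum of $\|\sum_{j\in K}a_j\|/\sqrt k$ over transversals, and put
$$\ell=\log q,\qquad\rho=\varrho(k\ell)=(1-o(1))\rho_k.$$
The function $Y$ is 1-Lipschitz in $A$, and $\rho_k\ge2\log M$. So it suffices to prove $\mathbb EY\ge(1-o(1))\sqrt\rho$.

If $N\le k\sqrt\ell$, then $\rho=(2+o(1))k\ell$ by (6). Choosing from each group the row with the largest first coordinate proves the claim.

Otherwise $k=o(N)$. Define $v>0$ by $N(1+kv)=\rho$. Let $\mathbb Q$ be the law of $(w+g_1,\dots,w+g_k)$, where the $g_i\sim N(0,\mathrm{Id}_N)$ and $w\sim N(0,v\,\mathrm{Id}_N)$ are independent. For $J\subseteq[k]$ of size $j\ge1$, the marginal of $\mathbb Q$ on $J$ has density
$$f_J(u)=(1+jv)^{-N/2}\exp(jvX_J/2),\qquad X_J=\frac{\|\sum_{i\in J}u_i\|^2}{j(1+jv)},$$
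with respect to the standard Gaussian law.

Under $\mathbb Q$, each $X_J$ has law $\chi_N^2$. For a suitable $C$, the event $\mathcal E$ that $|X_J-N|\le C\sqrt{Nk}$ for all nonempty $J$ therefore has $\mathbb Q(\mathcal E)\ge1/2$. On $\mathcal E$,
$$\log f_J\le\frac N2\big(jv-\log(1+jv)\big)+D\le j\ell+D,\qquad D:=C\rho\sqrt{k/N}=o(\rho).$$
The second inequality holds because the first term is convex in $j$, vanishes at $j=0$, and equals $k\ell$ at $j=k$.

Let $Z$ be the average of $f_{[k]}\mathbf 1_{\mathcal E}$ over the $q^k$ transversals of $A$. Then $\mathbb EZ\ge1/2$. Consider two transversals that agree exactly in the groups $J$. Conditioning on their common rows, the expected product of their terms is at most
$$\mathbb E\big[f_J^2\mathbf 1\{f_J\le q^j\mathrm e^D\}\big]\le q^j\mathrm e^D,$$
where $f_\emptyset=1$. Such pairs form a fraction at most $q^{-j}$ of all pairs. Hence $\mathbb EZ^2\le2^k\mathrm e^D$, and
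$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\mathrm e^{-o(\rho)}.$$
When $Z>0$, we have $Y^2\ge(1+kv)(N-C\sqrt{Nk})=(1-o(1))\rho$. Gaussian concentration now forces $\mathbb EY\ge(1-o(1))\sqrt\rho$. ∎

The first theorem is deterministic.

**Theorem 3.7.** *Let $s,k\ge1$ and $0<\delta\le1/2$. Let $A$ be any matrix for which $\Delta_{s+k}(A)$ is defined and at most $\delta$. If*
$$\sqrt{s+k}\;\theta_{k,s+k}(A)<\frac{(1-\delta)(1-\sqrt\delta)}{(1+\delta)^2}\sqrt k,\tag{11}$$
*then, for every $s$-sparse noise, Algorithm 1 makes fewer than $k$ false deletions and returns $x^*$ after at most $s+k-1$ iterations.*

*Proof.* Suppose that $k$ false deletions occur. List the deleted indices up to the $k$-th false one, and append the rest of $\operatorname{supp}(e^*)$ in any order. The list has length $n\le s+k$. Let $K$ be the set of positions of the false deletions, let $c$ be as in Lemma 2.1, and write $\theta=\theta_{k,s+k}(A)$.

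Let $t\in K$ and $Q=\{t,\dots,n\}$. By (4), the entries of $U_{QQ}^\top c_Q$ are entries of $r^{t-1}$. By the greedy rule, the first one, $U_{tt}c_t$, is nonzero and largest in absolute value. Since $U_{tt}\le1+\delta$ and $\|c_Q-U_{QQ}^\top c_Q\|\le\delta\|c_Q\|$,
$$\sum_{u\ge t}\big(|c_u|-(1+\delta)|c_t|\big)_+^2\le\delta^2\sum_{u\ge t}c_u^2.\tag{12}$$
Also, $Wc=pe^*_\pi$ vanishes on $K$. By triangularity,
$$W_{K\cap Q,K\cap Q}\,c_{K\cap Q}=-W_{K\cap Q,Q\setminus K}\,c_{Q\setminus K},$$
and therefore
$$(1-\delta)^2\sum_{u\in K,\,u\ge t}c_u^2\le\theta^2\sum_{u\ge t}c_u^2.\tag{13}$$

We now remove the effect of the magnitudes. Let $t_1=\min K$. Let $t_{i+1}$ be the first $t\in K$ after $t_i$ with $|c_t|<|c_{t_i}|/(1+\delta)$, as long as one exists. For $u\ge t_1$, put $\ell_u=|c_{t_i}|$, where $t_i$ is the last of these times not exceeding $u$. Define $Z>0$ by
$$Z^2=\sum_{u\ge t_1}c_u^2/\ell_u^2.$$

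The weight $\ell_u^{-2}$ is a nonnegative combination of the indicators of $\{u\ge t_i\}$. Moreover, $|c_u|\ge\ell_u/(1+\delta)$ for $u\in K$. Combining the inequalities (13) with these coefficients gives
$$\frac{1-\delta}{1+\delta}\sqrt k\le\theta Z.\tag{14}$$

Applying (12) at each $t_i$ and summing a geometric series gives
$$\sum_{u\ge t_1}\Big(\frac{|c_u|}{\ell_u}-1-\delta\Big)_+^2\le\delta^2\sum_{u\ge t_1}c_u^2\sum_{i:\,t_i\le u}c_{t_i}^{-2}\le\frac{\delta^2Z^2}{1-(1+\delta)^{-2}}\le\delta Z^2.$$
By the triangle inequality, $Z\le(1+\delta)\sqrt n+\sqrt\delta Z$. Together with (14), this contradicts (11).

So there are fewer than $k$ false deletions, and the algorithm stops at some $t\le s+k-1$. At that time $P(e^*-e^t)=0$, and $e^*-e^t$ is $(s+k)$-sparse. Positive definiteness gives $e^t=e^*$, and hence $x^t=x^*$. ∎

**Theorem 3.8.** *For every $\eta\in(0,1)$ there is $\omega_0(\eta)>0$ with the following property. Let $A\in\mathbb R^{M\times N}$ have independent standard Gaussian entries, where $1\le N<M$. Let $1\le k\le s\le M$ and*
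$$s\log(\mathrm eM/s)\le\omega_0(\eta)(M-N).$$
*With probability at least $1-C\exp(-\sqrt{\log M})$, the following hold for every $x^*$ and every way of breaking ties.*

*(i) If $\Gamma(s,k)\le1-\eta$, then for every $s$-sparse noise, Algorithm 1 makes fewer than $k$ false deletions and returns $x^*$ after at most $s+k-1$ iterations.*

*(ii) If $\Gamma(s,k)\ge1+\eta$, there is a noise with exactly $s$ nonzero entries for which Algorithm 1 makes at least $k$ false deletions, and no iterate $x^t$ with $t<s+k$ equals $x^*$.*

*Proof.* (i) Apply Lemma 3.5 with $n=s+k$. If $k\le\sqrt\omega s$, then $n=(1+o(1))s$, so
$$n\,\theta_{k,n}(A)^2\le(1+o(1))k\,\Gamma(s,k).$$
If $k>\sqrt\omega s$, then $n\,\theta_{k,n}(A)^2\le C\omega s\le C\sqrt\omega\,k$. In both cases (11) holds with $\delta=o(1)$, once $\omega$ is small in terms of $\eta$.

(ii) We prove that $\Gamma(s,k)\ge1+\eta/2$ allows $(1-o(1))k$ false deletions, where $o(1)$ may now depend on $\eta$. Step 4 removes this loss. Put $\lambda=\sqrt{\Gamma(s,k)}$ and $n=s+k$. Since $\rho_k\le3M$ and $\lambda\ge1$, we have $k\le6\omega s$. Consequently $\Lambda_k=o(\Lambda_s)$ and $\Lambda_n=(1+o(1))\Lambda_s$. We work on the events of Lemmas 3.3, 3.5 and 3.6.

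*Step 1: the support.* For a fixed set $K$ of $k$ rows, put $y=\mathbf 1_K/\sqrt k$ and $h=y^\top(\mathrm{Id}-P)y$. Then
$$Py=(1-h)y+\sqrt{h(1-h)}\,w,$$
where $w$ is uniform on the unit sphere of $y^\perp$, by rotation invariance. Realize $w$ as the normalized projection of a standard Gaussian vector $g$. Then $|w_i|\ge|g_i|/\|g\|$ for $i\notin K$.

The sum of the $s$ largest $|g_i|$ with $i\notin K$ is a $\sqrt s$-Lipschitz function of $g$. Splitting these indices into $s$ groups shows that its mean is at least $(1-o(1))\sqrt{2s\Lambda_s}$. Apply concentration to this sum and to $\|g\|$, with exponent $\Lambda_k+\sqrt{\log M}=o(\Lambda_s)$, and take a union bound over $K$. With high probability, for every $K$, the $s$ largest $|w_i|$ outside $K$ sum to at least $(1-o(1))\sqrt{2s\Lambda_s/M}$.

Now take $K$ from Lemma 3.6. Let $\Omega$ be the corresponding set of $s$ indices, and let $\xi=\operatorname{sign}(w_\Omega)$. By (7), $1-h=(1+o(1))p$. Hence
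$$\frac{\mathbf 1^\top G_{K\Omega}\,\xi}{\sqrt k}\ge(1-o(1))\sqrt{\frac{2s\Lambda_sh}{m}}\ge(1-o(1))\lambda\sqrt k.\tag{15}$$

*Step 2: the noise.* Choose $\xi'\in[-1,1]^\Omega$ with $\|\xi'-\xi\|\le\omega$, and define $e^*$ supported on $\Omega$ by
$$e^*_\Omega=P_{\Omega\Omega}^{-1}\xi'.$$
The rows of $A$ are almost surely nonzero. By keeping $\xi'$ outside finitely many proper subspaces, we may therefore assume that
$$\sum_{i\in\Omega'}e_i^*a_i\ne0\qquad\text{for every nonempty }\Omega'\subseteq\Omega.\tag{16}$$
In particular, $e^*$ has exactly $s$ nonzero entries. The initial residual is $r^0=G_{\cdot\Omega}G_{\Omega\Omega}^{-1}\xi'$, so $|r_i^0|\le1$ on $\Omega$.

Let $T$ be any set of at most $k$ rows outside $\Omega$. For a list with $T$ first and $\Omega$ second, block inversion gives $G_{T\Omega}=-U_{TT}^\top U_{TT}W_{T\Omega}U_{\Omega\Omega}$. By Lemma 3.5,
$$\|G_{T\Omega}\|\le(1+o(1))\lambda\sqrt{k/s},\qquad\text{so}\qquad\|r_T^0\|\le(1+o(1))\lambda\sqrt k.$$
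Since $\|G_{\Omega\Omega}^{-1}\xi'-\xi\|=o(\sqrt s)$, this bound and (15) give $\mathbf 1^\top r^0_K\ge(1-o(1))\lambda k$. Expanding the square, and using $|r_i^0|\le1\le\lambda$ on $\Omega$, we obtain
$$\|r_K^0-\lambda\mathbf 1\|=o(\lambda\sqrt k),\qquad\|r^0_T\|\le2\lambda\sqrt k\quad\text{for all }T\subseteq[M],\ |T|\le k.\tag{17}$$

*Step 3: the iterations.* For $|T|\le k$, the block $G_{K\setminus T,T}$ has norm $o(1)$ by (7). By (3) and (17), there is a positive $\zeta=o(1)$ such that
$$\|r(T)_{K\setminus T}-\lambda\mathbf 1\|\le\zeta\lambda\sqrt k\qquad\text{for all }|T|\le k.$$
If $|T|\le(1-\zeta)k$, then $|K\setminus T|\ge\zeta k$, and so $\|r(T)\|_\infty\ge(1-\sqrt\zeta)\lambda$. Thus the algorithm performs at least $t_0=\lfloor(1-\zeta)k\rfloor+1\le k$ iterations. The deleted residuals $d_t=r^{t-1}_{j_t}$ satisfy
$$|d_t|\ge(1-\sqrt\zeta)\lambda\qquad(t\le t_0).$$

For the list $\pi=(j_1,\dots,j_{t_0})$, Lemma 2.1 gives $d_t=U_{tt}c_t$ and $r^0_\pi=U^\top c$. Hence, by (17),
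$$\|d-r_\pi^0\|\le2\Delta_n(A)\|c\|=o(\lambda\sqrt k).$$
On the other hand, each $t\le t_0$ with $j_t\in\Omega$ has
$$|d_t-r^0_{j_t}|\ge(1-\sqrt\zeta)\lambda-1\ge\eta\lambda/10.$$
So only $o(k)$ of these deletions lie in $\Omega$, and at least $(1-o(1))k$ are false.

*Step 4: conclusion.* Suppose that $\Gamma(s,k)\ge1+\eta$, and put $k'=\lfloor(1+\eta/4)k\rfloor$. Then $k\le k'\le s$ and
$$\Gamma(s,k')\ge\frac{1+\eta}{1+\eta/4}\ge1+\frac\eta2.$$
Steps 1–3, applied with $k'$, give at least $(1-o(1))k'$ false deletions. This exceeds $k-1$, because $k'\ge\max\{1,(1+\eta/4)(k-1)\}$. Hence there are at least $k$.

The algorithm stops once all of $\Omega$ is deleted. So $\Omega\setminus S^t$ is nonempty for every iterate with $t<s+k$. If $x^t=x^*$ for such a $t$, the normal equations give $\sum_{i\in\Omega\setminus S^t}e_i^*a_i=0$, contrary to (16). ∎

## 4. Asymptotic results

In this section $M\to\infty$, and asymptotic notation refers to that limit.

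### 4.1. Algorithm behavior

**Corollary 4.1.** *Let $A$ be standard Gaussian, and put*
$$\mu=\frac{2Ns^2\log(\mathrm eM/s)}{M(M-N)}.$$
*Assume that $\Lambda_s=o(M-N)$, $\log M=o(N)$ and $\mu\log(\mathrm eM/N)=o(N)$. The last two conditions follow from the first if $N/M$ is bounded away from zero. For each fixed $\eta\in(0,1)$, with probability tending to one,*
$$\lfloor(1-\eta)\mu\rfloor\le F_s(A)\le(1+\eta)\mu,$$
*Algorithm 1 returns $x^*$ for every $s$-sparse noise, and its worst-case number of iterations minus $s$ obeys the same bounds.*

*Proof.* We have $\mu=o(s)$ and $\mu=o(N)$. For $1\le k\le2\mu+1$, concavity gives
$$\Lambda_k\le\log(\mathrm eM)+2\mu\log\frac{\mathrm eM}{2\mu}=o(N).$$
By (6), $\rho_k\sim N$, so $\Gamma(s,k)\sim\mu/k$. Apply Theorem 3.8 with $k=\lfloor(1+\eta)\mu\rfloor+1$, and with $k=\lfloor(1-\eta)\mu\rfloor$ when this is positive. ∎

**Corollary 4.2.** *Let $A$ be standard Gaussian, and let $s^*(A)$ be the largest $s$ with $F_s(A)=0$. Then $s^*(A)/s_0\to1$ in probability, where*
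$$s_0=\begin{cases}\sqrt{\dfrac{M(M-N)}{N\log N}}&\text{if }\log M=o(N)\text{ and }\limsup N/M<1,\\[3mm]\dfrac{M}{\sqrt{2\log M\,\log\log M}}&\text{if }N=o(\log M).\end{cases}$$

*Proof.* Let $s\sim as_0$ with $a>0$ fixed. In the first case, $\rho_1\sim N$ and $2\log(\mathrm eM/s)\sim\log N$. In the second, $\rho_1\sim2\log M$ and $2\log(\mathrm eM/s)\sim\log\log M$. In both, $\Lambda_s=o(m)$ and $\Gamma(s,1)\to a^2$. Use Theorem 3.8 and the monotonicity of $F_s$ in $s$. ∎

**Corollary 4.3.** *Let $A$ be standard Gaussian with $N=o(M)$. Fix $\eta\in(0,1)$, and let $s=\lfloor\epsilon M\rfloor$, where $\epsilon>0$ is fixed and sufficiently small in terms of $\eta$. With probability tending to one,*
$$\frac{1-\eta}{4\epsilon^2\log(\mathrm e/\epsilon)}\le\log\frac{\mathrm eM}{F_s(A)}\le\frac{1+\eta}{4\epsilon^2\log(\mathrm e/\epsilon)}.$$

*Proof.* For $k=\lceil\nu M\rceil$ with $\nu\in(0,\epsilon)$ fixed, (6) gives $\rho_k\sim2\Lambda_k$. Hence $\Gamma(s,k)\to4\epsilon^2\log(\mathrm e/\epsilon)\log(\mathrm e/\nu)$. Apply Theorem 3.8, with $\eta/2$, at the two values of $\nu$ for which this limit is $1\pm\eta$. ∎

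### 4.2. Comparison with other guarantees

Theorem 3.5 of [1] assumes
$$\sigma_{\min}^2(A)/\|A\|>\sqrt{s+1}\,\beta_{s+1}(A^\top).$$
Since $\sigma_{\min}^2(A)\le M\beta_1(A^\top)^2/N$, this forces $s+1<M/N$ for every matrix of rank $N$. Theorem 3.6 of [1] asserts the condition for Gaussian matrices in a range that includes $M=25N$ with $s$ a small constant multiple of $M$. Its proof drops the factor $\sqrt{s+1}$.

The resulting recovery claim cannot be repaired. For $M=25N$, Theorem 3.8 shows that uniform recovery in $s$ iterations holds with high probability at $s\sim(1-\eta)\sqrt{24M/\log M}$ and fails at $s\sim(1+\eta)\sqrt{24M/\log M}$.

The condition of [2] bounds $\max_{|T|\le s}\|(\mathrm{Id}-P)_{TT}\|$ by $\min_{i\in\operatorname{supp}(e^*)}|e_i^*|/(2\|e^*\|)$. It therefore depends on the magnitudes of the noise, while Theorem 3.8(i) does not.

When $N/M$ converges to a limit in $(0,1)$, Mo's bound [3] already gives a sufficient condition of the correct order for $k=1$. For larger sparsities, [5] bounds the number of extra iterations by about $1.8s$. In this regime Corollary 4.1 shows that the true number is $o(s)$ whenever $s=o(M)$, and gives its leading term.

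### 4.3. Application to sparse recovery

Let the rows of $\Theta\in\mathbb R^{m\times M}$ be an orthonormal basis of the orthogonal complement of the range of $A$. For Gaussian $A$, this subspace is uniformly random. Since $\Theta^\top\Theta=P$, formula (3) shows that Algorithm 1 selects the same indices as OMP applied to $\Theta e^*$ without column normalization.

Suppose that $m\le M/2$ and $s\log(\mathrm eM/s)=o(m)$. By Corollary 4.1, with probability tending to one, the largest number of wrong atoms selected by OMP over all $s$-sparse signals is
$$\Big\lfloor(2+o(1))\,s^2\log(\mathrm eM/s)\Big(\frac1m-\frac1M\Big)\Big\rfloor.$$

## 5. Conclusion

For Gaussian designs with $s\log(\mathrm eM/s)$ small compared with $M-N$, the equation $\Gamma(s,k)=1$ marks the point at which the greedy method can be forced to delete $k$ clean observations. Thus the guarantee of Theorem 3.8(i) cannot be improved by a constant factor. We have not made $\omega_0(\eta)$ explicit, determined the outlier fraction at which recovery fails altogether, or treated additional dense noise.
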